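# Convergence and Limit Sets of the Proximal Dynamical System for Mixed Variational-Like Inequalities with a Nonconvex Functional

Claude

*Autonomous unpublished manuscript*

We ask how the proximal dynamical system of Ahmad and Rahaman behaves when no contraction condition is imposed. We work in $\mathbb R^n$, in the basic case where the variational-like inequality amounts to minimizing a possibly nonconvex functional whose relaxed $\zeta$-proximal operator is everywhere defined. We first allow all antisymmetric, strongly monotone kernels with $\|\zeta(q,p)\|\le\tau\|q-p\|$. For $n\ge3$, every nonempty compact connected subset of $\mathbb R^{n-2}$ is then the limit set of a bounded trajectory of such a system. For subsets of $\mathbb R^{n-3}$, the kernel can be chosen continuous. In contrast, suppose that the kernel is uniformly continuous at every scale, for instance Lipschitz in the ordinary sense, and that the relaxation mapping is linear. Then every bounded trajectory has finite length and converges to a solution, without convexity of the sublevel sets or a Łojasiewicz inequality. For such kernels and a nonlinear Lipschitz relaxation mapping, bounded proximal iterates still converge, but the dynamical system can have periodic orbits.

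## 1. Introduction

Variational-like inequalities arise from variational inequalities when the difference $q-p$ is replaced by a kernel $\zeta(q,p)$. The corresponding subdifferentials and proximal operators were developed by Ding and Luo [1] and by Lee, Ansari, and Yao [2]. They give certain nonconvex functionals a single-valued Lipschitz resolvent. Rahaman et al. [3] added a relaxation mapping $T$. Ahmad and Rahaman [4] built a dynamical system from the resulting operator and studied it under conditions that make the underlying fixed point mapping a contraction. These conditions force the solution to be unique, and they never hold for the plain problem of minimizing the functional.

In the convex theory no contraction is needed. Subgradient trajectories converge whenever a minimizer exists, weakly so in Hilbert space [5]. In finite dimensions they have finite length, by the work of Manselli and Pucci [6] and Daniilidis et al. [7] on self-contracted curves. Stepanov and Teplitskaya [8] extended the length estimate to arbitrary norms, and Böhm and Daniilidis [9] applied it to splitting algorithms. For nonconvex functionals, finite length is usually derived from a Kurdyka–Łojasiewicz inequality [10], and general smooth gradient flows need not converge [11].

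These arguments do not apply to the relaxed $\zeta$-proximal operator, which comes with neither a decreasing distance to the solutions nor a Łojasiewicz inequality. Even for $\zeta(q,p)=q-p$, it is a resolvent with a nongradient preconditioner. Bauschke, Wang, and Yao [12, Remark 9.9] asked for a convergence theory for such resolvents, and Bùi and Combettes [13] obtain convergence by adding a projection step.

The closest geometric work is that of Daniilidis, Deville, and Durand-Cartagena [14] on curves satisfying a cone condition, called $\lambda$-eels. They proved that bounded planar eels have finite length, and used helices to construct a bounded eel of infinite length in $\mathbb R^3$.

In this article we ask which limit sets the system of [4] can have when it minimizes a functional on $\mathbb R^n$ with an everywhere defined proximal operator. The answer depends on the meaning of "Lipschitz kernel." In this subject the term customarily means $\|\zeta(q,p)\|\le\tau\|q-p\|$. With that meaning, every continuum in a subspace of codimension two occurs as a limit set (Theorem 4). With the ordinary meaning, bounded proximal sequences have finite length and converge (Theorem 2), and so do bounded trajectories when $T$ is linear (Theorem 3). Example 1 shows that linearity cannot be omitted from the last statement.

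## 2. Preliminaries

Throughout, $\mathbb R^n$ carries its Euclidean inner product and norm.

**Definition 1** (see [1, 4]). A mapping $\zeta:X\times X\to\mathbb R^n$, where $X\subset\mathbb R^n$, is an *admissible kernel* if there are $\delta,\tau>0$ such that, for all $p,q\in X$,
$$\zeta(q,p)=-\zeta(p,q),\qquad \langle\zeta(q,p),q-p\rangle\ge\delta\|q-p\|^2,\qquad \|\zeta(q,p)\|\le\tau\|q-p\|. \tag{1}$$
Unless stated otherwise, $X=\mathbb R^n$.

The last condition in (1) implies no continuity away from the diagonal. We therefore introduce the following notion.

**Definition 2.** An admissible kernel is *regular* if for every $\varepsilon>0$ there is $s>0$ such that
$$\|q-q'\|+\|p-p'\|\le s\|q-p\|\quad\Longrightarrow\quad\|\zeta(q,p)-\zeta(q',p')\|\le\varepsilon\|q-p\|.$$

Every admissible kernel that is Lipschitz on $X\times X$ in the ordinary sense is regular, and every regular kernel is continuous.

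**Definition 3** (see [1, 2]). Let $\psi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper. For $p\in\operatorname{dom}\psi$, put
$$\partial_\zeta\psi(p)=\{u:\ \langle u,\zeta(q,p)\rangle\le\psi(q)-\psi(p)\ \text{ for all }q\}.$$
For other $p$, this set is empty. The functional is *$\zeta$-subdifferentiable* at $p$ if the set is nonempty.

**Definition 4** (see [3, 4]). A *relaxation mapping* is a Lipschitz mapping $T:\mathbb R^n\to\mathbb R^n$ such that $\langle Tq-Tp,\zeta(q,p)\rangle\le-\alpha\|q-p\|^2$ for some $\alpha>0$ and all $p,q$. Put $N=I-T$. For $\rho>0$, the *relaxed $\zeta$-proximal operator* $J$ is defined by
$$y=Jw\iff w-Ny\in\rho\,\partial_\zeta\psi(y). \tag{2}$$

Let $\mu=\alpha+\delta$, and let $\lambda$ be a Lipschitz constant of $N$. Then
$$\langle Nq-Np,\zeta(q,p)\rangle\ge\mu\|q-p\|^2,\qquad \frac\mu\tau\|q-p\|\le\|Nq-Np\|\le\lambda\|q-p\|. \tag{3}$$
If $(w,y)$ and $(w',y')$ satisfy the inclusion in (2), adding the two subgradient inequalities gives
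$$\langle w'-w,\zeta(y',y)\rangle\ge\mu\|y'-y\|^2. \tag{4}$$
Thus $J$ is single-valued and $\tau/\mu$-Lipschitz on its domain.

In [1] and [4, Theorem 1], a diagonal quasi-concavity condition is imposed to make $J$ everywhere defined. We do not impose it, and our examples are not claimed to satisfy it. In the convergence theorems we assume that $J$ is everywhere defined, and in the examples we verify this directly.

## 3. Formulation of the Problem and an Envelope Result

In Sections 3–5, $\zeta$ is admissible, $T$ is a relaxation mapping, and $J$ is defined on all of $\mathbb R^n$.

In problem (19) of [4], take one inequality, $g=h=I$, $A=0$, and a functional of one variable. The solution set is then $\Gamma=\operatorname{argmin}\psi$. The proximal dynamical system (84) of [4] becomes
$$\frac{dp}{dt}=\omega\{J(Np)-p\},\qquad\omega>0, \tag{5}$$
and the associated iteration is
$$p_k=J(Np_{k-1}). \tag{6}$$
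If $\lambda_T$ is the Lipschitz constant of $T$, the contraction constant of [4] equals $\tau(1+\lambda_T)/(\alpha+\delta)$. This is at least $1$, since $\delta\le\tau$ and $\alpha\le\tau\lambda_T$.

We also use the residual $u(w)=w-N(Jw)$ and the companion system
$$\frac{dw}{dt}=-\omega\,u(w). \tag{7}$$
The mapping $u$ is Lipschitz, and its zero set is $N(\Gamma)$. If $T$ is linear, the substitution $w=Np$ turns (5) into (7).

The next lemma gives an analogue of Moreau's envelope [15], in which the kernel changes together with the functional.

**Lemma 1.** *Put $\delta_1=\mu/\lambda^2$ and*
$$V(w)=\rho\psi(Jw)+\delta_1\|u(w)\|^2,\qquad \zeta_1(w',w)=\zeta(Jw',Jw)+2\delta_1\big(u(w')-u(w)\big).$$
*Then $\zeta_1$ is admissible with strong monotonicity constant $\delta_1$, and*
$$\langle u(w),\zeta_1(w',w)\rangle\le V(w')-V(w)\qquad\text{for all }w,w'. \tag{8}$$
*If $\zeta$ is regular, so is $\zeta_1$. The constants and the modulus of regularity of $\zeta_1$ do not depend on $\psi$ or $\rho$.*

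*Proof.* Write $y=Jw$, $y'=Jw'$, and $d=\|w'-w\|$. Inequality (8) follows from (2) and the convexity of $\|\cdot\|^2$. Antisymmetry is clear, and a bound $\|\zeta_1(w',w)\|\le\tau_1d$ holds because $J$ and $u$ are Lipschitz. By (3) and (4),
$$\langle\zeta_1(w',w),w'-w\rangle\ge\mu\|y'-y\|^2+2\delta_1d^2-2\delta_1\lambda\|y'-y\|d\ge\delta_1d^2 .$$

For regularity, only the term $\zeta(y',y)$ needs attention. Let $\ell=\tau/\mu$, and move $w,w'$ by at most $sd$ in total. Then $y,y'$ move by at most $\ell sd$.

If $\|y'-y\|\le\varepsilon d$, the old and new values of $\zeta$ both have norm at most $\tau(\varepsilon+\ell s)d$. Otherwise the displacement is at most $(\ell s/\varepsilon)\|y'-y\|$, and for small $s$ the value changes by at most $\varepsilon\|y'-y\|\le\varepsilon\ell d$. ∎

By (8), $V$ is locally Lipschitz, and for $t\downarrow0$,
$$V(w-tu(w))-V(w)\le\big\langle u(w-tu(w)),\zeta_1(w-tu(w),w)\big\rangle\le-\delta_1t\|u(w)\|^2+O(t^2).$$
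Hence $V$ is nonincreasing along (7), and its minimizers are exactly the zeros of $u$. Also, (2) and (3) give
$$V(Np)\le\rho\psi(J(Np))+\mu\|p-J(Np)\|^2\le\rho\psi(p). \tag{9}$$

**Lemma 2.** *If $\Gamma$ is nonempty and bounded, then all sequences (6) and all trajectories of (7) are bounded.*

*Proof.* Take $w^*\in N(\Gamma)$ and $R$ such that the open ball $B(w^*,R)$ contains $N(\Gamma)$. On its boundary, $V-V(w^*)\ge m$ for some $m>0$. For $q$ outside the closed ball, put
$$f(w)=u(w)-\varepsilon\frac{q-w}{\|q-w\|},\qquad\varepsilon=\frac m{2\tau_1R}.$$
On the boundary, (8) gives $\langle f(w),\zeta_1(w,w^*)\rangle\ge m/2$. So $f(w)$ is never a nonpositive multiple of $w-w^*$ there, and by Brouwer degree $f$ has a zero in the ball. Applying (8) at this zero yields
$$V(q)\ge V(w^*)+\varepsilon\delta_1(\|q-w^*\|-R).$$
Thus $V$ is coercive. By (9), $\psi$ is coercive as well, and it is nonincreasing along (6). ∎

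## 4. Proximal Iterative Scheme and Length Estimate

We first prove a geometric estimate. In Lemma 3 and Theorem 1, $\zeta$ is any regular kernel on a set $X\subset\mathbb R^n$. Put $c=\delta/\tau$ and $e(y,x)=\zeta(y,x)/\|\zeta(y,x)\|$ for $y\ne x$. There is a nondecreasing function $\chi$ with $\chi(0+)=0$ such that
$$\langle e(y,x),y-x\rangle\ge c\|y-x\|,\qquad \|e(y,x)-e(y',x')\|\le\chi\Big(\frac{\|y-y'\|+\|x-x'\|}{\|y-x\|}\Big). \tag{10}$$

For points $x_0,\dots,x_m$ of $X$, write $\Delta_k=x_k-x_{k-1}$ and $L(a,b)=\sum_{a<k\le b}\|\Delta_k\|$. We call the sequence a *chain* if
$$\langle\Delta_k,\zeta(x_j,x_k)\rangle\ge0\qquad(1\le k<j\le m). \tag{11}$$
Consecutive terms of a chain again form a chain.

The following lemma says that a chain cannot retrace a portion of controlled length. Its choice of scale is the pigeonhole argument familiar from coarse differentiation [16].

**Lemma 3.** *For every $M\ge1$ there is $\sigma=\sigma(M,c,\chi)>0$ with the following property. If a portion $x_s,\dots,x_t$ of a chain has diameter $D>0$ and length at most $MD$, then there is $a\in[s,t]$ such that $\|x_j-x_a\|>\sigma D$ for all $j\ge t$.*

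*Proof.* Put $\gamma=c^2/16$. Choose $0<\eta<\gamma/2$ with $\chi(2\eta/\gamma)<c/(4M)$, and an integer $l$ with $(1+\gamma)^l>M$. Set $\sigma=\eta^l$. For $0<r\le D$, let
$$\Lambda(r)=\max\Big\{\frac{\|x_b-x_a\|}{L(a,b)}:\ s\le a<b\le t,\ \|x_b-x_a\|\ge r\Big\}\in[1/M,1].$$
By the choice of $l$, some $r\in\{D,\eta D,\dots,\eta^{l-1}D\}$ satisfies $\Lambda(\eta r)\le(1+\gamma)\Lambda(r)$. Write $\Lambda=\Lambda(r)$, and let $a$ be the first index of a pair attaining it.

Choose $b\in[a,t]$ maximizing $\|x_b-x_a\|-(1-\gamma)\Lambda L(a,b)$. The maximum is at least $\gamma r$, so $\|x_b-x_a\|\ge\gamma r$. Let $i$ be the largest index in $[a,b)$ with $\|x_b-x_i\|\ge\eta r$. Let $v$ and $v'$ be the unit vectors along $x_b-x_a$ and $x_b-x_i$. By the choice of $b$,
$$\langle x_b-x_i,v\rangle\ge\|x_b-x_a\|-\|x_i-x_a\|\ge(1-\gamma)\Lambda L(i,b),$$
whereas $\|x_b-x_i\|\le(1+\gamma)\Lambda L(i,b)$. Hence $\langle v,v'\rangle\ge1-2\gamma$, which gives $\|v-v'\|\le c/2$.

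Put $\bar e=e(x_a,x_b)$. By (10), $\langle\bar e,v\rangle\le-c$, so
$$\langle\bar e,x_b-x_i\rangle\le-\frac c2\|x_b-x_i\|\le-\frac c{4M}L(i,b).$$
Therefore some $k\in(i,b]$ has $\Delta_k\ne0$ and $\langle\bar e,\Delta_k\rangle\le-c\|\Delta_k\|/(4M)$. By the choice of $i$, $\|x_k-x_b\|<\eta r$.

Suppose that $j\ge t$ and $\|x_j-x_a\|\le\sigma D\le\eta r$. Since $2\eta<\gamma$, we have $x_j\ne x_k$, and so $j>k$. Moreover $\|e(x_j,x_k)-\bar e\|\le\chi(2\eta/\gamma)<c/(4M)$. Thus $\langle\Delta_k,e(x_j,x_k)\rangle<0$, contrary to (11). ∎

**Theorem 1.** *There is $M_0=M_0(n,c,\chi)$ such that the length of every chain is at most $M_0$ times its diameter.*

*Proof.* For a subspace $W$ with orthogonal projection $P_W$, put $L_W=\sum_k\|P_W\Delta_k\|$. We prove by downward induction on $d$ that there is $M_d$ such that
$$L\le M_d(D+L_W) \tag{12}$$
for every chain of length $L$ and diameter $D$ and every $W$ of dimension $d$. For $d=n$ take $M_n=1$. The case $d=0$ is the theorem.

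Assume (12) for $d+1$, write $M=M_{d+1}$, and let $\dim W=d$. Put $\varepsilon=c/(8M)$, and choose $0<\beta\le c/8$ with $\chi(4\beta)\le\varepsilon$.

In Steps 1 and 2, we consider a chain with $D>0$ and $L_W\le r:=\beta D$. Let $h\ge1$ be the first index for which $\{x_h,\dots,x_m\}$ has diameter at most $D/2$.

*Step 1. If $s\le t<h$ and $\|x_k-x_s\|<r$ for $s\le k\le t$, then $L(s,t)\le M'r$, where $M'=14M/c$.*

By the definition of $h$, there is $j\ge h-1$ with $\|x_j-x_s\|>D/4$. Put $v=e(x_j,x_s)$. For $s<k\le t$ we have $x_k\ne x_j$, so $k<j$. Then (10) and (11) give $\langle\Delta_k,v\rangle\ge-\varepsilon\|\Delta_k\|$. Hence
$$\sum_{s<k\le t}|\langle\Delta_k,v\rangle|\le r+2\varepsilon L(s,t).$$
Since $\|P_W(x_j-x_s)\|\le r\le4\beta\|x_j-x_s\|$, the first inequality in (10) shows that $\operatorname{dist}(v,W)\ge c-4\beta\ge c/2$. For $W'=W+\mathbb Rv$, it follows that
$$\|P_{W'}\Delta_k\|\le\|P_W\Delta_k\|+\frac2c\big(|\langle\Delta_k,v\rangle|+\|P_W\Delta_k\|\big).$$
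The induction hypothesis now gives $L(s,t)\le M\big(2r+(5r+4\varepsilon L(s,t))/c\big)$. As $4M\varepsilon/c=1/2$, the claim follows.

*Step 2. We have $L(0,h)\le BD$, where $B$ depends only on $n,c,\chi,M$.*

Put $s_0=0$. As long as possible, let $s_{i+1}$ be the first index in $(s_i,h)$ with $\|x_{s_{i+1}}-x_{s_i}\|\ge r$. Each portion $[s_i,s_{i+1}]$ has diameter at least $r$. By Step 1, its length is at most $M'+1$ times its diameter.

Lemma 3 selects a point in each portion, and these points are more than $\sigma r$ apart, where $\sigma=\sigma(M'+1,c,\chi)$. Comparing volumes, we find at most $P=(1+2/(\sigma\beta))^n$ portions. The remainder up to index $h-1$ has length at most $M'r$, and $\|\Delta_h\|\le D$. Thus $B=(P+1)(M'+1)$ works.

*Step 3. Every chain satisfies $L\le2BD+(2B+1)L_W/\beta$.*

We use induction on the number of terms. Let $D_s$ be the diameter of $\{x_s,\dots,x_m\}$. If $L(s,m)\le2BD_s$ for all $s$, we are done. Otherwise take the largest $s$ for which this fails. Then
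$$2BD_s<L(s,m)\le(2B+1)D_s .$$
Suppose that $L_W(s,m)\le\beta D_s$. Step 2 applied to this tail, together with the maximality of $s$, gives $L(s,m)\le BD_s+2B(D_s/2)$, a contradiction. Hence $L(s,m)\le(2B+1)L_W(s,m)/\beta$. Adding the estimate for the shorter chain $x_0,\dots,x_s$ proves the claim, and with it (12). ∎

**Theorem 2.** *Let $\zeta$ be regular, let $T$ be any relaxation mapping, and let $J$ be everywhere defined. Then every bounded sequence (6) converges to a point of $\Gamma$, and*
$$\sum_{k\ge1}\|p_k-p_{k-1}\|\le C\operatorname{diam}\{p_k:k\ge0\},$$
*where $C$ does not depend on $\psi$, $\rho$, or $p_0$. If $\Gamma$ is nonempty and bounded, this holds for every $p_0$.*

*Proof.* By (2),
$$\langle Np_k-Np_{k-1},\zeta(p_j,p_k)\rangle\ge\rho\big(\psi(p_k)-\psi(p_j)\big),$$
and the right side is nonnegative for $j>k$ by (9). By (3), $\zeta(N^{-1}\cdot,N^{-1}\cdot)$ is a regular kernel on $N(\mathbb R^n)$. The points $Np_0,\dots,Np_m$ form a chain for this kernel, so Theorem 1 and (3) give the estimate.

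The sequence therefore converges. Its limit is a fixed point of the continuous mapping $J\circ N$, and so lies in $\Gamma$. The last assertion follows from Lemma 2. ∎

## 5. Proximal Dynamical System

The envelope allows us to pass from chains to trajectories.

**Theorem 3.** *Let $\zeta$ be regular and let $J$ be everywhere defined.*

(i) *For every relaxation mapping $T$, each bounded trajectory of (7) converges to a point of $N(\Gamma)$.*

(ii) *If $T$ is linear, each bounded trajectory of (5) converges to a point of $\Gamma$.*

*In both cases the length of the trajectory is at most $C$ times its diameter, with $C$ independent of $\psi$, $\rho$, $\omega$, and the initial point. If $\Gamma$ is nonempty and bounded, the conclusions hold for every initial point.*

*Proof.* Fix $t>0$, and put $s=\omega t/m$ with $m$ large. Since $u$ is Lipschitz, the implicit Euler scheme
$$w_k=w_{k-1}-s\,u(w_k),\qquad w_0=w(0),$$
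is well defined, and its polygons converge uniformly on $[0,t]$ to the trajectory of (7). By (8),
$$V(w_{k-1})-V(w_k)\ge\delta_1s\|u(w_k)\|^2\ge0.$$
Consequently, for $j>k$,
$$\langle w_k-w_{k-1},\zeta_1(w_j,w_k)\rangle\ge s\big(V(w_k)-V(w_j)\big)\ge0.$$
So the Euler points form a chain for the regular kernel $\zeta_1$. Theorem 1 and the lower semicontinuity of length give the length estimate on $[0,t]$, and hence on $[0,\infty)$.

A bounded trajectory thus converges, and its limit is a zero of $u$. Part (ii) follows by the substitution $w=Np$, and the last assertion follows from Lemma 2. ∎

*Remark 1.* For any admissible kernel, (8) shows that $\langle u(w(t)),\zeta_1(w(t'),w(t))\rangle\le0$ for $t'>t$. Hence
$$\langle-\dot w(t),w(t')-w(t)\rangle\le\sqrt{1-(\delta_1/\tau_1)^2}\;\|\dot w(t)\|\,\|w(t')-w(t)\|.$$
A nonstationary trajectory, with time reversed, is therefore an eel with parameter less than $1$ in the sense of [14]. By [14, Theorem 5.3], bounded planar eels have finite length. So for $n=2$, convergence and finite length in Theorem 3 do not require regularity.

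Part (ii) fails for nonlinear $T$, even with a Lipschitz kernel and a unique solution.

*Example 1.* Write $\mathbb R^3=\mathbb C\times\mathbb R$, and put
$$G(x,z)=(x,z+|x|),\qquad\zeta(q,p)=G(q)-G(p).$$
The bijection $G$ is Lipschitz and $\frac12$-strongly monotone, so $\zeta$ is admissible and Lipschitz.

Let $\pi$ be the projection of $\mathbb C$ onto the closed unit disc. Let $\theta:\mathbb R\to[0,1]$ be $3$-Lipschitz with $\theta(1)=1$ and $\theta(\sqrt2)=0$. Define the Lipschitz mapping
$$M(x,z)=\big(x+i\theta(z)\pi(x),\,10z\big).$$
Since $\pi$ is firmly nonexpansive, its increments satisfy $|\Delta\pi-\Delta x/2|\le|\Delta x|/2$. Hence
$$\langle\Delta M,(\Delta x,\Delta z)\rangle\ge\tfrac12|\Delta x|^2-3|\Delta x||\Delta z|+10|\Delta z|^2\ge\tfrac14\|(\Delta x,\Delta z)\|^2.$$
Put $N=12\,M\circ G$ and $T=I-N$. Then $\langle\Delta T,\Delta G\rangle\le2\|\Delta G\|^2-3\|\Delta G\|^2\le-\frac14\|\Delta p\|^2$, so $T$ is a relaxation mapping.

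Take $\rho=1$ and $\psi=f\circ G$, where
$$f(x,z)=120(\sqrt2-1)\max\{|x|,|z-3|\}.$$
Then $\Gamma=\{(0,3)\}$ and $\partial_\zeta\psi=\partial f\circ G$. The operator $12M+\partial f$ is maximal monotone and strongly monotone, hence surjective. So $J$ is everywhere defined.

For $p=(1,0)$ and $y=(1+i,0)$, we compute
$$Np-Ny=\big(0,-120(\sqrt2-1)\big)=\nabla f(G(y)).$$
Thus $J(Np)-p=(i,0)$. All the data respect rotations of $\mathbb C$, so $p(t)=(e^{i\omega t},0)$ is a periodic solution of (5). By Theorem 2, the iteration (6) nevertheless converges to $(0,3)$ from every initial point.

## 6. Limit Sets for General Kernels

We now remove regularity and take the simplest relaxation mapping, $T=-I$. Our trajectory runs along thinner and thinner helices, an idea taken from [14, Section 4]. The main task is to embed such a curve in a system (5) defined on the whole space.

The first lemma reduces this task to the construction of nested sets. It uses the classical device of convexifying a level function by a rapidly varying reparametrization [17]. Nested convex sets are used to build counterexamples in [18]. Here each set is convex only in its own coordinates $G_t$.

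**Lemma 4.** *Let $F_t:\mathbb R^n\to\mathbb R$ and $G_t:\mathbb R^n\to\mathbb R^n$ be jointly smooth in $t\in\mathbb R$ and the space variable. Put $E(t,p)=F_t(G_tp)$, $S_t=\{p:E(t,p)\le0\}$, and $S=\bigcap_tS_t$. Assume that:*

(a) *each $F_t$ has positive definite Hessian, each $S_t$ is compact, $\partial_tE>0$, and $S\ne\emptyset$;*

(b) *$G_t$ is $\delta$-strongly monotone and $\tau$-Lipschitz on $S_t$, with $\delta\le1\le\tau$ independent of $t$;*

(c) *for some $\varepsilon>0$ and all $t\le0$, $G_t=I$ and $E(t,p)=\varepsilon^2(\|p\|^2+t)-1$.*

*Then there are an admissible kernel $\zeta$ and a continuous, everywhere $\zeta$-subdifferentiable $\psi:\mathbb R^n\to\mathbb R$ with $\Gamma=S$ such that, for $T=-I$ and $\rho=1$, the operator $J$ is everywhere defined. The right side of (5) is a positive multiple of $-\nabla F_t(G_tp)$ whenever $E(t,p)=0$. If $G_tq-G_tp\to q-p$ as $t\to\infty$ for all $p,q\in S$, then $\zeta$ is continuous.*

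*Proof.* For $p\notin S$, define $t(p)$ by $E(t(p),p)=0$, and put $t(p)=\infty$ on $S$. This function is smooth off $S$ and tends to $\infty$ at $S$. Off $S$, set
$$v(p)=\frac{\nabla F_t(G_tp)}{\partial_tE(t,p)}\bigg|_{t=t(p)}.$$
Define $\zeta_0(q,p)=G_sq-G_sp$ with $s=\min\{t(p),t(q)\}$, and $\zeta_0(q,p)=q-p$ on $S\times S$. By (b), $\zeta_0$ is admissible. It is continuous off $S\times S$. Under the last hypothesis, the uniform Lipschitz bound in (b) makes it continuous everywhere.

*Step 1. Three estimates.* Let $p\notin S$, $t=t(p)$, and $\Delta=t-t(q)$. We claim that, with constants $c,C>0$ uniform for $t$ in compact intervals,
$$\langle v(p),\zeta_0(q,p)\rangle\le\begin{cases}\Delta+C\Delta^2,&|\Delta|\le1,\\ C\Delta,&\Delta\ge1,\\ -c\min\{1,|\Delta|\},&-\infty\le\Delta\le0.\end{cases} \tag{13}$$

For $|\Delta|\le1$, all points involved lie in a compact set. Uniform convexity there gives $c_1>0$ with
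$$\langle\nabla F_t(G_tp),G_tq-G_tp\rangle\le E(t,q)-c_1\|G_tq-G_tp\|^2.$$
Moreover,
$$E(t,q)=\Delta\,\partial_tE(t,p)+O(\Delta^2+|\Delta|\|q-p\|),\qquad G_tq-G_tp=\zeta_0(q,p)+O(|\Delta|\|q-p\|).$$
Since $\|\zeta_0(q,p)\|\ge\delta\|q-p\|$, Young's inequality gives the first line of (13).

The second line follows from $\|\zeta_0(q,p)\|\le\tau\|q-p\|$ and $\|q\|^2\le\varepsilon^{-2}+\max\{0,-t(q)\}$.

For $\Delta\le0$ we have $\zeta_0(q,p)=G_tq-G_tp$, so convexity bounds the left side of (13) by $E(t,q)/\partial_tE(t,p)$. The third line then follows from $E(t+\min\{1,|\Delta|\},q)\le0$ and $\partial_tE>0$.

*Step 2. Reparametrization.* Let $K\ge0$ be smooth, zero on $(-\infty,-3]$, and nondecreasing and at least $1$ on $[-2,\infty)$. Put
$$h(t)=\exp\Big(-\int_0^tK\Big),\qquad H(t)=\int_t^\infty h,\qquad \psi_0(p)=H(t(p)),\qquad u_0(p)=h(t(p))v(p),$$
with $\psi_0=0$ and $u_0=0$ on $S$. We show that, for $K$ sufficiently large,
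$$\langle u_0(p),\zeta_0(q,p)\rangle\le\psi_0(q)-\psi_0(p)\qquad\text{for all }p,q. \tag{14}$$
This is trivial for $p\in S$.

Let $t=t(p)\ge-1$ and $\kappa=K(t-1)$. The quotient $(H(t-\Delta)-H(t))/h(t)$ is at least $(e^{\kappa\Delta}-1)/\kappa$ for $\Delta\le1$. By convexity of $H$, it is at least $\Delta(e^\kappa-1)/\kappa$ for $\Delta\ge1$. Require
$$\kappa\ge\max\{1/c,\,2Ce^{1/c}\}.$$
The quotient is then at least $C\Delta$ for $\Delta\ge1$, and at least $\Delta+C\Delta^2$ for $-1/(c\kappa)\le\Delta\le1$. For $\Delta\le-1/(c\kappa)$, it is at least $-1/\kappa\ge-c\min\{1,|\Delta|\}$. So (13) implies (14).

Now let $t=t(p)\le-1$. By (c),
$$\langle v(p),\zeta_0(q,p)\rangle=2\langle p,q-p\rangle\le t-\min\{t(q),0\}.$$
If $t(q)\le0$, then (14) follows from the convexity of $H$. If $t(q)>0$, it follows from $H(t)\le|t|h(t)$, which holds because $H(-1)\le h(-1)$ and $h$ is nonincreasing.

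We can also make $u_0$ Lipschitz. Let $m(t)$ be a locally bounded function that dominates $\|v\|$, $\|Dv\|$, and $\|v\|\|\nabla t\|$ on the level $t$. On $[-2,\infty)$, take $1/K$ to be a smooth, positive, nonincreasing, $\frac12$-Lipschitz function. Choose it so small that the requirements above hold and $h^{1/2}m\to0$ at infinity.

Then $K'\le K^2/2$, so $Kh\le K(0)h^{1/2}$ for $t\ge0$. Hence $u_0\to0$ at $S$, and
$$Du_0=h\,(Dv-K\,v\otimes\nabla t)$$
is bounded near $S$. For $t(p)\le-3$, $u_0$ is linear. Therefore $u_0$ has a global Lipschitz constant $\ell$.

*Step 3. The proximal operator.* Put $s=\delta/(2\tau\ell)$ and $Y=I-su_0$. This is a bi-Lipschitz bijection that fixes $S$ pointwise. Define
$$\zeta(Yq,Yp)=\zeta_0(q,p),\qquad\psi(Yp)=2s\,\psi_0(p).$$
Since $\langle\zeta_0(q,p),Yq-Yp\rangle\ge\frac\delta2\|q-p\|^2$, the kernel $\zeta$ is admissible. By (14), $2p-2Yp\in\partial_\zeta\psi(Yp)$ for every $p$. As $N=2I$, this says that $J(Np)=Yp$. Thus $J$ is everywhere defined, and (5) reads $\dot p=-\omega s\,u_0(p)$. ∎

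Our sets $S_t$ will be thin tubes with slightly elliptical cross-sections, narrowed by a front that rotates as it advances. To describe the front, let
$$\varphi(s)=e^{-s^2/2},\qquad B=2\varphi+\tfrac12\varphi''=\tfrac12(3+s^2)\varphi>0,\qquad b=\int_{\mathbb R}B.$$
Define symmetric real-linear operators on $\mathbb C=\mathbb R^2$ by
$$P(s)x=\Big(\int_s^\infty B\Big)x-\big(\tfrac12\varphi'(s)+i\varphi(s)\big)\bar x,\qquad P_\sigma(s)x=e^{i\sigma}P(s-\sigma)(e^{-i\sigma}x).$$
Differentiation gives
$$\partial_\sigma P_\sigma(s)x=B(s-\sigma)\,(x+e^{2i\sigma}\bar x). \tag{15}$$
The mapping $x\mapsto x+e^{2i\sigma}\bar x$ is twice an orthogonal projection. So $P_\sigma(s)$ increases from $0$ to $bI$ in the semidefinite order as $\sigma$ runs through $\mathbb R$.

The off-diagonal entry of $P$ is $-\varphi$, and for $e_1=1\in\mathbb C$ we have $P'e_1=-(2\varphi+\varphi'')-i\varphi'$. Therefore
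$$\|P'(s)e_1\|=\varphi(s)\sqrt{s^4+3s^2+1}<\varphi(s)\big(s^2+\tfrac32\big)\le1+\varphi(s).$$
The last step uses $e^{s^2/2}\ge1+s^2/2+s^4/8\ge s^2+\frac12$. The difference between the two outer expressions tends to $1$ as $|s|\to\infty$, so
$$\inf_s\big(1+\varphi(s)-\|P'(s)e_1\|\big)>0. \tag{16}$$

The next lemma provides coordinates in which a helical direction is normal to the tube.

**Lemma 5.** *There are $\eta\in(0,1)$ and $\delta_0,\tau_0>0$ with the following property. Let $\tilde P$ be a convex combination of $0$, $P$, and $bI$. On $\mathbb C\times\mathbb R\times\mathbb R^{n-3}$, put*
$$\Psi(x,s,z')=\big((I+2\eta\tilde P(s))^{1/2}x,\,s,\,z'\big),\qquad\nu_0=\Psi(1,0,0).$$
*Suppose that either $d=(-1,0,0)$, or $\tilde P=P$ and*
$$d=(-\gamma+i,\kappa,0),\qquad\gamma\ge0,\qquad1\le\kappa\le\sqrt{(1+2\eta b)/(1-\eta)}.$$
*Then there is a matrix $A$ with $\|A\|\le\tau_0$ that fixes all vectors $(0,0,z')$ and for which $-A^{\mathsf T}d$ is a positive multiple of $\nu_0$. Moreover, wherever $|x|\le1$,*
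$$\|D\Psi\|\le2,\qquad\langle A\,D\Psi\,h,h\rangle\ge\delta_0\|h\|^2\quad\text{for all }h.$$

*Proof.* The variable $z'$ decouples, so we work in $\mathbb R^3$. Uniformly for $|x|\le1$ and $s\in\mathbb R$,
$$D\Psi\,h=h+\eta(m_1,m_2,0)+O(\eta^2\|h\|),\qquad(m_1,m_2)=\tilde P(s)(h_1,h_2)+h_3\tilde P'(s)x.$$
Suppose first that $d=(-1,0,0)$ or $\gamma\ge1$. For small $\eta$, the angle between $\nu_0$ and $-d$ is at most $\pi/3$. The rotation through this angle that takes the direction of $\nu_0$ to that of $-d$ is a suitable $A$.

Now let $\tilde P=P$ and $0\le\gamma<1$. In real coordinates, $d=(-\gamma,1,\kappa)$, and $\nu_0$ is a positive multiple of $(1,\vartheta,0)$ with $\vartheta=-\eta+O(\eta^2)$. For a constant $K$ to be chosen, define $A$ by
$$\langle A\xi,h\rangle=\xi_2h_1-(\xi_1+\vartheta\xi_2)h_2+\eta K\big[\xi_1h_1+(\xi_2-\xi_3)(\kappa h_2-h_3)\big]+\gamma(1-\eta K\vartheta)\xi_2h_2 .$$
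Substituting $h=d$ gives $\langle A\xi,d\rangle=-(1+\eta K\gamma)(\xi_1+\vartheta\xi_2)$. This is the required condition on $A^{\mathsf T}d$.

Take $\xi=D\Psi\,h$. Since $\xi_2h_2\ge-(\xi_2-h_2)^2/4$ and $\kappa=1+O(\eta)$,
$$\eta^{-1}\langle A\,D\Psi\,h,h\rangle\ge\big(m_2h_1-m_1h_2+h_2^2\big)+K\big[h_1^2+(h_2-h_3)^2\big]-O_K(\eta)\|h\|^2.$$
The first bracket is a quadratic form in $h$ with uniformly bounded coefficients. On the line $h_1=0$, $h_2=h_3$, it equals
$$\big(1+\varphi(s)-\langle x,P'(s)e_1\rangle\big)h_2^2,$$
which is uniformly positive by (16). The second bracket vanishes only on this line. For large $K$, the sum of the first two terms is therefore uniformly positive definite. Fix such a $K$, and then take $\eta$ small. ∎

**Theorem 4.** *Let $n\ge3$, and let $\Omega$ be a nonempty compact connected subset of an $(n-2)$-dimensional subspace of $\mathbb R^n$. There are an admissible kernel $\zeta$ and a continuous, everywhere $\zeta$-subdifferentiable functional $\psi:\mathbb R^n\to\mathbb R$ such that, for $T=-I$ and $\rho=1$:*

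(i) *$J$ is everywhere defined, and $\Gamma$ is nonempty and compact;*

(ii) *system (5) has a bounded trajectory of infinite length whose set of cluster points is exactly $\Omega$.*

*If $\Omega$ lies in a subspace of dimension $n-3$, then $\zeta$ can be chosen continuous.*

*Proof.* Write $p=(x,z)\in\mathbb C\times\mathbb R^{n-2}$, with $\Omega$ in the second factor. Fix a unit vector $e$ in that factor. In the situation of the last assertion, which we call the continuous case, take $e$ orthogonal to $\Omega$. Let $\eta$ be as in Lemma 5.

*Step 1. A polygon.* Since $\Omega$ is compact and connected, it contains a sequence $(y_j)_{j\ge0}$ with cluster set $\Omega$ and $d_j=\|y_{j+1}-y_j\|\to0$. Put
$$z_j=y_j+(-1)^j\Big(d_j+\sqrt{d_j}+\frac1{j+1}\Big)e,\qquad v_j=\frac{z_{j+1}-z_j}{\|z_{j+1}-z_j\|}.$$
The polygon with vertices $z_j$ is bounded and has cluster set $\Omega$. Its length is infinite, because $\|z_{j+1}-z_j\|\ge1/(j+1)$. The component of $v_j$ orthogonal to $e$ tends to zero.

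*Step 2. The nested sets.* For a small $\varepsilon>0$, to be fixed in Step 4, put
$$r_j=\varepsilon^{-1}(1+2\eta b)^{-j/2},\qquad L_j=\|z_{j+1}-z_j\|/r_j,\qquad\theta_j=L_0+\dots+L_{j-1}.$$
On each interval $[k,k+1]$, $k=0,1,\dots$, let $\beta(t)$ be a smooth nondecreasing function equal to $0$ near $k$ and to $1$ near $k+1$. Define $R_t$ and $\sigma$ as follows.

| $t$ | $R_t$ | $\sigma$ |
|---|---|---|
| $[3j,3j+1]$ | $\beta P_0$ | $0$ |
| $[3j+1,3j+2]$ | $P_\sigma$ | $\beta L_j$ |
| $[3j+2,3j+3]$ | $(1-\beta)P_{L_j}+\beta bI$ | $L_j$ |

For $t\in[3j,3j+3]$, set $z(t)=z_j+r_j\sigma v_j$, $\theta(t)=\theta_j+\sigma$, and
$$Q_t(z)=r_j^{-2}\,e^{i\theta_j}\Big(I+2\eta R_t\big(\langle z-z_j,v_j\rangle/r_j\big)\Big)e^{-i\theta_j}.$$
For $t\le0$, set $Q_t=\varepsilon^2I$. These definitions join smoothly, since $(1+2\eta b)r_j^{-2}=r_{j+1}^{-2}$. By (15) and $0\preceq P_\sigma\preceq bI$, we have $\partial_tQ_t\succeq0$. The path $z(t)$ traverses the polygon and does not depend on $\varepsilon$.

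Choose a smooth function $l<1$ with $l'>0$ and $l(t)=t$ for $t\le0$. In the continuous case, choose a smooth nondecreasing function $\Lambda$ that vanishes for $t\le0$, tends to infinity, and satisfies $\Lambda(t)|\langle z(t),e\rangle|\le1$. This is possible because $\langle z(t),e\rangle\to0$. Otherwise take $\Lambda=0$. Put
$$k_t(z)=\varepsilon^2\big(\|z\|^2+\Lambda(t)\langle z,e\rangle^2+l(t)\big),$$
$$\Phi_t(x,z)=\big(Q_t(z)^{1/2}x,z\big),\qquad F^0_t(X,z)=|X|^2+k_t(z)-1,\qquad E(t,\cdot)=F_t^0\circ\Phi_t .$$
Then $\partial_tE>0$, and the sets $S_t=\{E(t,\cdot)\le0\}$ are compact and contain $0$. For $t\in[3j,3j+3]$, their convex hulls lie in $\{|x|\le r_j\}$. Hence $x=0$ on $S=\bigcap S_t$. In the continuous case, also $\langle z,e\rangle=0$ on $S$.

Uniformly in $t\ge0$, both $k_t(z(t))$ and $\nabla k_t(z(t))$ are $O(\varepsilon^2)$. We may thus assume $0\le k_t(z(t))\le\eta$. Write $\varepsilon_j=\varepsilon^2r_j$, so that $\varepsilon_j\le\varepsilon$ and $\varepsilon_j\to0$.

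*Step 3. The curve.* For $t\ge0$, let $p(t)=(\varrho(t)e^{i\theta(t)},z(t))$, where $\varrho(t)>0$ is determined by $E(t,p(t))=0$. This curve is bounded, has infinite length, and has cluster set $\Omega$.

Fix $t\in[3j,3j+3]$, and put $D_j=\operatorname{diag}(r_jI_2,I_{n-2})$. Introduce the similarity coordinates
$$x=r_je^{i\theta(t)}\hat x,\qquad z=z(t)+r_j(sv_j+z'),\qquad z'\perp v_j.$$
In these coordinates, $D_j\Phi_t$ is a mapping $\Psi$ of Lemma 5.

Let $\nu=\nabla F_t^0(\Phi_tp(t))=(2X,\nabla k_t)$. Then $r_jD_j^{-1}\nu=(2X,r_j\nabla k_t)$, with $|X|^2=1-k_t$. So the angle between $D_j^{-1}\nu$ and $\nu_0$ is $O(\varepsilon_j)$.

If $\dot\sigma=0$, then $\partial_tE>0$ shows that $\dot p$ is a positive multiple of $(-1,0,0)$. If $\dot\sigma>0$, then $\tilde P=P$ and $\varrho^2=r_j^2(1-k_t)/q_0$, where $q_0=1+2\eta\langle P(0)e_1,e_1\rangle\in[1,1+2\eta b]$. Differentiating, we obtain
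$$\frac{\dot p}{\varrho\dot\sigma}=\big(-\gamma+i+O(\varepsilon_j),\ \kappa,\ 0\big),\qquad\gamma=\frac{\partial_tk_t}{2(1-k_t)\dot\sigma}>0,\qquad\kappa=\sqrt{\frac{q_0}{1-k_t}} .$$
In both cases $\dot p\ne0$, and $\dot p$ makes an angle $O(\varepsilon_j)$ with a vector $d$ allowed in Lemma 5.

*Step 4. The mappings $G_t$.* Take the matrix of Lemma 5 and multiply it on both sides by rotations within $O(\varepsilon_j)$ of $I$ that correct these two angles. Call the result $\hat A$, expressed in the original axes, and put $A=\hat AD_j$. If $\varepsilon$ is small enough, then for every $t\ge0$ this matrix satisfies
$$-A^{\mathsf T}\dot p(t)\in(0,\infty)\,\nu(t) \tag{17}$$
and, on $\operatorname{conv}S_t$ and for $h\neq0$,
$$\langle A\,D\Phi_t\,h,h\rangle>\tfrac12\delta_0\|h\|^2,\qquad\|A\,D\Phi_t\|<3\tau_0. \tag{18}$$

We need a smooth choice of $A$. Suppose $A_0$ is the matrix at time $t_0$, with $A_0^{\mathsf T}\dot p(t_0)=-c_0\nu(t_0)$. Then
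$$A_0-\frac{\dot p(t)\big(A_0^{\mathsf T}\dot p(t)+c_0\nu(t)\big)^{\mathsf T}}{\|\dot p(t)\|^2}$$
is smooth in $t$, equals $A_0$ at $t_0$, and satisfies (17). It satisfies (18) near $t_0$, because the compact sets $\operatorname{conv}S_t$ depend upper semicontinuously on $t$. Restrict it to a neighbourhood of length at most $1$ on which it also differs from $A_0$ by less than $1/(1+t_0)$.

Conditions (17) and (18) are convex in $A$. A partition of unity therefore gives a smooth family $A_t$ satisfying both. For $t\le0$ and for small $t>0$, we have $D_0\Phi_t=I$. By a further convex interpolation, we extend $A_t$ smoothly so that $A_t=D_0$ for $t\le0$, leaving it unchanged for $t\ge1$.

Put $G_t=A_t\Phi_t$ and $F_t=F_t^0\circ A_t^{-1}$. The inverse exists because $A_tD\Phi_t$ has positive definite symmetric part. Integration along segments in $\operatorname{conv}S_t$ gives hypothesis (b) of Lemma 4, with $\delta=\min\{1,\delta_0/2\}$ and $\tau=\max\{1,3\tau_0\}$. Hypotheses (a) and (c) hold by construction.

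*Step 5. Conclusion.* Lemma 4 provides $\zeta$ and $\psi$ satisfying (i). By (17), for $t\ge1$ the vector $\dot p(t)$ is a positive multiple of
$$-A_t^{-\mathsf T}\nu(t)=-\nabla F_t(G_tp(t)).$$
So the curve is, after a change of time, a solution of (5). This solution takes infinite time to traverse the curve, since the curve has infinite length and the vector field is bounded on it. This proves (ii).

Finally, the matrices of Lemma 5 are bounded and fix $(0,z')$ for $z'\perp v_j$. For $z\perp e$ we have $\langle z,v_j\rangle\to0$, and the corrections made in Step 4 tend to zero. Hence $G_t(0,z)=A_t(0,z)\to(0,z)$ for all $z\perp e$. In the continuous case, this covers every point of $S$, so $\zeta$ is continuous by Lemma 4. ∎

## 7. Conclusion

We have studied the proximal dynamical system of [4] without a contraction condition, for the minimization of a functional on $\mathbb R^n$ whose relaxed $\zeta$-proximal operator is everywhere defined. The customary conditions (1) allow every continuum in $\mathbb R^{n-2}$ to be a limit set. Bounded trajectories can thus fail to converge in $\mathbb R^3$, and in $\mathbb R^4$ they can fail even with a continuous kernel.

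For regular kernels, bounded proximal sequences have finite length and converge in every finite dimension. The same holds for bounded trajectories of (5) when $T$ is linear. For nonlinear $T$, system (5) can cycle, while bounded trajectories of the companion system (7) still converge.

We have not determined whether bounded trajectories converge for every continuous admissible kernel in $\mathbb R^3$ with $T$ linear; Theorem 4 shows that they can have infinite length. Nor have we treated coupled systems with nonzero operators $A_i$.
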